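\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{The number of transfer functions needed to identify a module in a $d$-connected dynamical network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local method of Gevers, Bazanella and Vianna da Silva recovers a module of a dynamical network from $d(d+1)$ input-output transfer functions, where $d$ is the smaller of the out-degree of its input node and the in-degree of its output node. We determine how far this can be improved when the whole topology is known and the network is $d$-connected. All modules are unknown, generic and of unrestricted order, and noise spectra are not used. The $2d+1$ excitations and measurements of the method can then never be reduced. The number of transfer functions drops to $2d$ in particular networks, and never lower. It does not drop at all in large networks that have no bottleneck and no short cycle near the module. As a result, for fixed $d\ge2$, almost every module of almost every $d$-regular network needs exactly $d(d+1)$ transfer functions. For such modules and $d\ge3$, the local method and its dual are the only optimal choices, up to the placement of $d$ sensors or of $d$ excitations.
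\end{abstract}

\section{Introduction}

This paper is about the least amount of input-output information from which one module $G_{ji}$ of a dynamical network can be computed.

\citet{GBS} showed that $G_{ji}$ can be obtained from $d(d+1)$ entries of the input-output matrix $T=(I-G)^{-1}$, where $d$ is the smaller of the out-degree of node $i$ and the in-degree of node $j$. Only the neighbours of one of these two nodes need to be known. Their concluding section singles out the smallest sufficient set of entries as the key issue, but their theorems establish sufficiency only.

Later work has mostly assumed that the whole topology is known. Identifiability of a module is characterized in \citet{HGB} when all nodes are excited. For partial excitation and measurement, \citet{BGH} and \citet{SCV} give sufficient conditions that exploit paths and disconnecting sets anywhere in the graph, and \citet{LH} give a rank test for local identifiability.

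Less is known about what is impossible. The rank test examines one experiment on one network. The counting condition of \citet{CSLV} concerns the identification of all modules. The necessary conditions for one module, collected in \citet[Lemma~1]{SCV}, treat excitations and measurements essentially separately. In a $d$-connected network they require $d$ of each, and hence $d$ entries of $T$. This leaves a gap between $d$ and $d(d+1)$, and three questions:
\begin{itemize}
\item can fewer nodes be excited or measured?
\item can fewer transfer functions be estimated, and how many fewer?
\item does knowledge of the whole topology help in a typical sparse network?
\end{itemize}
We answer them for $d$-connected networks with generic unknown modules of unrestricted order, when noise spectra are not used. The answer to the first is no. The answer to the second is that $2d$ entries suffice in some networks and that fewer never do. Our main result concerns the third: for a random module of a large random $d$-regular network, $d\ge2$, with probability tending to one no set of fewer than $d(d+1)$ entries suffices, wherever these entries lie and however they are combined.

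Section~\ref{prob} formulates the problem and section~\ref{back} recalls the local method. Section~\ref{case} presents networks in which it can be beaten. The lower bounds are proved in section~\ref{new}, and section~\ref{return} uses the examples to examine their hypotheses.

\section{Problem statement}\label{prob}

Consider a network of $L$ nodes,
\[
w(t)=G^0(q)w(t)+r(t)+v(t),\qquad T^0(q)=(I-G^0(q))^{-1},
\]
with excitations $r$ and noises $v$. Its graph has an edge $u\to v$ for each module $G_{vu}$, and no self-loops. The sets of out-neighbours and in-neighbours of $u$ are $N_u^+$ and $N_u^-$, of sizes $d_u^+$ and $d_u^-$. The desired module is on the edge $i\to j$.

\begin{assumption}\label{model}
Throughout the paper:
\begin{enumerate}
\item the modules and the network are stable, and $v$ is uncorrelated with $r$;
\item the graph is known;
\item the modules are unknown, mutually unrelated and of unrestricted order;
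\item the information used consists of the transfer functions $T_{ab}$ for $(a,b)$ in a set $S$ chosen from the graph.
\end{enumerate}
\end{assumption}

Estimating $T_{ab}$ requires exciting node $b$ and measuring node $a$. As in \citet{LH} we work frequency by frequency. The modules are thus independent indeterminates, and we write $K$ for the field of real rational functions of them.

We say that $S$ \emph{determines} $G_{ji}$ if $G_{ji}$ is algebraic over the field generated by the $T_{ab}$, $(a,b)\in S$. Generically, these entries then leave finitely many values for the module. We denote by $\mu_{ji}$ the smallest size of such a set. Allowing finitely many values is weaker than asking for uniqueness \citep{Han}. Our upper bounds come from rational formulas, so all results hold for both notions.

The network is \emph{$d$-connected} if $L>d$ and the graph stays strongly connected after the deletion of any $d-1$ or fewer nodes. All its in-degrees and out-degrees are then at least $d$.

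\section{Background - The local method}\label{back}

\noindent{\bf Notations:}\\
$\bullet$ $M=I-G$, and $E_a$ is the $a$-th unit column vector\\
$\bullet$ $N^+[u]=N_u^+\cup\{u\}$ and $N^-[u]=N_u^-\cup\{u\}$ are the supports of $ME_u$ and $E_u^TM$\\
$\bullet$ $|Y|$, the \emph{weight} of a vector or matrix $Y$, is its number of nonzero entries\\
$\bullet$ $Y_{a:}$ and $Y_{:b}$ are a row and a column of $Y$, and $x_+=\max(x,0)$.
\medskip

The rank over $K$ of a submatrix $T_{P,Q}$ is the largest number of vertex-disjoint paths from $Q$ to $P$. By Menger's theorem it is also the smallest size of a set that meets all paths from $Q$ to $P$ \citep{vdW,HGB}. In a $d$-connected network, all minors of $T$ of order at most $d$ are therefore nonzero. We shall mostly use this in the following form.

\begin{lemma}\label{weight}
Let the network be $d$-connected and let $z\le d$. If a row vector $\gamma\ne0$ over $K$ is such that $\gamma T$ vanishes at $z$ nodes, then $|\gamma|\ge z+1$. The same holds for a column vector $\beta\neq 0$ and $T\beta$.
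\end{lemma}

Suppose that the network is $d$-connected and that $d_i^+=d$. For any set $C$ of $d$ nodes, the identity $TM=I$ gives
\[
G_{N_i^+,i}=[T_{C,N_i^+}]^{-1}(T-I)_{C,i}.
\]
The choice $C=N_i^+$ is the method of \citet{GBS}; the freedom in $C$ is that of \citet[Lemma~5.1]{HGB}. If $d_j^-=d$, there is a dual formula. We call \emph{blocks} the sets used by these formulas:
\[
C\times N^+[i]\ \text{ with } |C|=d=d_i^+,\qquad
N^-[j]\times B\ \text{ with } |B|=d=d_j^-.
\]
Thus $\mu_{ji}\le d(d+1)$ when $\min(d_i^+,d_j^-)=d$. Below, \emph{duality} means reversing all edges, transposing all matrices and exchanging $i$ and $j$.

The next lemma is the transposed form of the test in \citet[Theorem~4.1]{LH}, for a set $S$ that need not be a rectangle.

\begin{lemma}\label{cert}
$S$ determines $G_{ji}$ if and only if there is a matrix $Y$ over $K$, with $Y_{ba}=0$ for $(a,b)\notin S$, such that $Z=TYT$ satisfies
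\begin{equation}\label{Z}
Z_{ij}=1,\qquad Z_{uv}=0\ \text{ for every other edge } u\to v.
\end{equation}
\end{lemma}
\begin{proof}
By the Jacobian criterion for algebraic dependence, $S$ determines $G_{ji}$ exactly when $\mathrm dG_{ji}=\sum_SY_{ba}\,\mathrm dT_{ab}$ for some $Y$. Since $\partial T_{ab}/\partial G_{vu}=T_{av}T_{ub}$, the coefficient of $\mathrm dG_{vu}$ on the right is $Z_{uv}$.
\end{proof}

\noindent{\bf Comment.} Failure of this test is a true ambiguity of the dynamics. It yields a polynomial matrix $\Delta(G)$, supported on the modules, with $\Delta_{ji}\neq0$ and $T\Delta T=0$ on $S$. The equation $\mathrm dG/\mathrm d\tau=q^{-1}\Delta(G)$, started at $G^0(q)$, has a solution for small $\tau$ in the Banach algebra of causal systems with summable impulse response. Along it the network stays stable and the entries in $S$ do not change. The module $G_{ji}$ does change, except in the nongeneric case $\Delta_{ji}(G^0(q))=0$.

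\section{A motivating case study}\label{case}

Blocks are not always smallest. Take a network made of node $i$, a set $A$ of $d$ nodes, a set $D$ of $d-1$ nodes, and a set $R$ of at least $d$ nodes that contains $j$. Include all edges between distinct nodes of the following types:
\[
A\to D\cup\{i\},\qquad i\to D\cup\{j\},\qquad D\cup R\to R\cup A.
\]
This network is $d$-connected. Indeed, after at most $d-1$ deletions, what is left of $R$ is nonempty and strongly connected, and it reaches every other node directly or through $A$. Every node reaches $R$ through a node of $D$, unless all of $D$ was deleted, in which case the edge $i\to j$ is still there. Since $d_i^+=d\le d_j^-$, the local method uses $d(d+1)$ transfer functions.

\begin{theorem}\label{trace}
In this network $G_{ji}$ is obtained from $2d$ transfer functions:
\begin{equation}\label{tr}
G_{ji}=\frac{1}{T_{ij}}\Big(\sum_{a\in A}T_{aa}-\sum_{l\in D}T_{ll}-1\Big).
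\end{equation}
\end{theorem}
\begin{proof}
Attach the quantity $G_{vu}T_{uv}$ to each edge $u\to v$. Since $T=I+TG=I+GT$, its sum over the edges that leave a node $a$ is $T_{aa}-1$, and so is its sum over the edges that enter $a$. The edges that leave the nodes of $A\cup\{i\}$ are the edges that enter the nodes of $D\cup\{i\}$, together with $i\to j$. Hence
\[
\sum_{a\in A}(T_{aa}-1)=\sum_{l\in D}(T_{ll}-1)+G_{ji}T_{ij}.
\]
Finally $T_{ij}\ne0$, because there is a path from $j$ to $i$.
\end{proof}

The conservation law in this proof is classical: it says that the relative gain array of $M$ has unit row and column sums \citep{Bri}. Formula (\ref{tr}) uses a single transfer function from each excited node. A lower bound must therefore deal with scattered sets of entries, and connectivity alone cannot give a quadratic one.

\section{The lower bounds}\label{new}

We first count excitations and measurements.

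\begin{lemma}\label{thin}
Let the network be $d$-connected. Let $Y\ne0$ have at most $d$ nonzero columns, and suppose that $(TYT)_{uv}=0$ for all edges $u\to v$ other than $i\to j$. Then $d_i^+=d$ and $Y=ME_i\gamma$ for a row vector $\gamma$ of weight $d$.
\end{lemma}
\begin{proof}
For $u\ne i$, the row $(TY)_{u:}$ has weight at most $d$, and its product with $T$ vanishes on $N_u^+$. It is zero by Lemma~\ref{weight}. So $TY=E_i\gamma$ with $0<|\gamma|\le d$. As $\gamma T$ vanishes on $N_i^+\setminus\{j\}$, the same lemma gives $d_i^+=|\gamma|=d$.
\end{proof}

\begin{theorem}\label{nodes}
Let the network be $d$-connected, and let $B$ and $C$ be the sets of excited and measured nodes. If $S\subseteq C\times B$ determines $G_{ji}$, then $|B|+|C|\ge2d+1$, with equality only if $S$ is a block.
\end{theorem}
\begin{proof}
If $|B|+|C|\le2d+1$, we may assume by duality that $|C|\le d$. Lemmas~\ref{cert} and~\ref{thin} show that $S$ contains a block $C\times N^+[i]$. This leaves no room for another node.
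\end{proof}

Next we show that the saving in section~\ref{case} is the largest possible.

\begin{theorem}\label{lin}
In a $d$-connected network, a module and any $2d-1$ entries of $T$ are algebraically independent. In particular $\mu_{ji}\ge2d$.
\end{theorem}
\begin{proof}
We use induction on $d$. The series of $T_{ab}$ is the sum over all walks from $b$ to $a$. In a strongly connected graph it involves every module, which settles $d=1$.

Let $d\ge2$, and suppose that $S$ is a minimal set, with $|S|\le2d-1$, whose entries together with $G_{ji}$ are dependent. The relation between their differentials gives a matrix $Y$, with $Y_{ba}\neq0$ exactly for $(a,b)\in S$, such that $TYT$ vanishes on all edges other than $i\to j$. Since $|S|<d(d+1)$, Lemma~\ref{thin} and its dual show that $S$ meets at least $d+1$ rows and $d+1$ columns of $T$. So $S$ has at most $d-1$ entries in each row and in each column.

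\emph{Case 1: some node $x$ occurs in at least two pairs of $S$.} The network without $x$ is $(d-1)$-connected. Let $T'$ be its input-output matrix and $K'$ its field. Let $f$ be the row of modules entering $x$ and $g$ the column of modules leaving $x$. For $a,b\ne x$, the terms of lowest degree in $(f,g)$ of
\[
T_{ab},\quad T_{ax},\quad T_{xb},\quad T_{xx}-1
\qquad\text{are}\qquad
T'_{ab},\quad (T'g)_a,\quad (fT')_b,\quad fT'g.
\]
The part of lowest weighted degree of a polynomial relation is a relation between lowest terms. It is therefore enough to show that the lowest terms of the entries in $S$, together with $G_{ji}$, are independent.

There are at most $2d-3$ terms $T'_{ab}$. By induction they are independent, jointly with $G_{ji}$ if $x\notin\{i,j\}$. There are at most $d-1$ linear forms $(T'g)_a$. They are linearly independent over $K'$, jointly with $G_{ji}$ if $x=i$, because $|N_x^+\setminus\{j\}|\ge d-1$ and the minors of $T'$ of order at most $d-1$ are nonzero. The dual statement holds for the forms $(fT')_b$.

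It remains to add $fT'g$ when $(x,x)\in S$. By duality assume $x\ne i$. There are now at most $d-2$ forms $(T'g)_a$, while $\rank T'_{N_x^-,N_x^+}\ge d-1$. So some translation of $g$ by a vector over $K'$ changes $fT'g$ and fixes $G_{ji}$ and all the other terms. This proves independence, a contradiction.

\emph{Case 2: no two pairs of $S$ have a node in common.} We first consider the diagonal entries of any $c$-connected network, $c\geq1$. Suppose that the $T_{aa}$, $a\in U$, are dependent. Give the modules small positive values, and multiply those leaving $a$ by $e^{s_a}$ for $a\in U$. The function $\Psi=\sum_{n\ge1}\tr(G^n)/n$ has $\partial\Psi/\partial s_a=T_{aa}-1$, so its Hessian is singular. This Hessian is a sum, with positive coefficients, of the matrices $\nu\nu^T$, where $\nu$ counts the visits of a closed walk to the nodes of $U$. Hence there is a real vector $y\ne0$, supported in $U$, whose sum along every closed walk is zero.

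The sets $U_+$ and $U_-$ on which $y$ is positive and negative are both nonempty, since every node lies on a cycle. Moreover $|U_+|\ge c$, since otherwise a cycle through a node of $U_-$ would avoid $U_+$. Likewise $|U_-|\ge c$.

Now observe that a diagonal similarity of $G$ induces the same similarity of $T$. If $S$ has only diagonal entries, they are independent because $|S|<2d$. A diagonal similarity fixes them and changes $G_{ji}$, which is a contradiction.

Otherwise $S$ has at most $2d-2$ diagonal entries. Let $H$ be the network without the edge $i\to j$; it is $(d-1)$-connected. Dividing our relation by a power of $G_{ji}$ and setting $G_{ji}=0$ shows that the entries in $S$ are dependent in $H$. Each off-diagonal one is nonzero and can be rescaled alone by a diagonal similarity. So the diagonal ones are dependent in $H$, and we obtain $y$ with $|U_+|=|U_-|=d-1$.

The original network, being $d$-connected, has a cycle that meets $U_-$ and avoids $U_+$, and another that meets $U_+$ and avoids $U_-$. The sums of $y$ along them have opposite signs, so both use the edge $i\to j$. Replacing that edge by one fixed path of $H$ gives two closed walks of $H$ with different sums, which is impossible.
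\end{proof}

We come to the main result. Its hypotheses say that the network is large, has no bottleneck, and is a tree near the module.

\begin{assumption}\label{sparse}
For given integers $d$, $h$ and $\kappa$:
\begin{enumerate}
\item the network is $d$-connected;
\item there are more than $d(d+1)$ vertex-disjoint paths from any set of $h$ nodes to any set of $h$ nodes;
\item after the deletion of at most $\kappa$ nodes, some strongly connected component has more than $L/2$ nodes;
\item there is no cycle among the nodes within distance $4h$ of $i$ or $j$. Here cycles and distances ignore orientation, and two opposite edges count as a cycle.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{main}
For all $d\ge2$ and $h$ there is a $\kappa$ such that Assumption~\ref{sparse} implies
\[
\mu_{ji}\ge d(d+1).
\]
If moreover $d\ge3$, every set of $d(d+1)$ entries that determines $G_{ji}$ is a block.
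\end{theorem}

The proof differentiates the identity of Lemma~\ref{cert} once more, to show that $Z$ is confined to a few rows and columns. The use of the rank of a Hessian for a lower bound is borrowed from \citet{MR}. The count in Step~3 adapts the unique-neighbour argument for expander codes \citep{SS}.
\medskip

\begin{proof}
Put $m=d(d+1)$ and $n=(6m+1)h$, and take $\kappa$ from Lemma~\ref{grid} in the Appendix. Let $S$ determine $G_{ji}$, with $|S|\le m$, and let $Y$ and $Z$ be as in Lemma~\ref{cert}. Let $B$ and $C$ index the nonzero rows and columns of $Y$.

\emph{Step 1: $Z$ has an $h\times h$ zero submatrix.} By Lemma~\ref{grid} there are edges $u_s\to v_s$ and $u'_t\to v'_t$, $1\le s,t\le n$, such that the $2n^2$ entries $T_{u'_tv_s}$, $T_{u_sv'_t}$ are algebraically independent. In particular the $u_s$ are distinct, and so are the $v'_t$. Let $\partial_s$ and $\partial'_t$ be the derivatives with respect to the modules on these edges. By (\ref{Z}), $\sum_SY_{ba}\partial_sT_{ab}$ is a constant. Applying $\partial'_t$ gives
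\begin{equation}\label{hess}
T_{u'_tv_s}Z_{u_sv'_t}+T_{u_sv'_t}Z_{u'_tv_s}=-\sum_{(a,b)\in S}(\partial'_tY_{ba})(\partial_sT_{ab}).
\end{equation}
Let $F$ be the field generated over $\mathbb R$ by the following elements, for $(a,b)\in S$ and all $s,t$:
\[
\partial_sT_{ab},\quad T_{u_sb}Y_{ba},\quad T_{av_s},\quad
\partial'_tY_{ba},\quad T_{u'_tb}Y_{ba},\quad T_{av'_t}.
\]
There are at most $6mn$ of them. The right side of (\ref{hess}) and its two entries of $Z$ lie in $F$. So $T_{u'_tv_s}\in F(T_{u_sv'_t})$ whenever $Z_{u_sv'_t}\ne0$. If this happens for $N$ pairs $(s,t)$, then $2n^2$ independent elements lie in a field with at most $6mn+2n^2-N$ generators. Hence $N\le6mn$.

The $h$ sparsest rows of the $n\times n$ matrix $(Z_{u_sv'_t})$ thus contain at most $6mh$ nonzero entries, and they all vanish in at least $n-6mh=h$ columns. We have found sets $P,Q$ of $h$ nodes with $Z_{P,Q}=0$.

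\emph{Step 2: $Z$ is confined to fewer than $h$ rows and $h$ columns.} Let $W$ be a smallest set meeting all paths from $B$ to $P$, so that $|W|=\rank T_{P,B}\le m$. Let $X$ be the set of nodes reached from $B$ by paths that avoid $W$. Then $W$ meets all paths from $X$ to $P$, so $|X|<h$ by item~2. The complement $X^c$ contains $P$, and $W$ meets all paths from $B$ to $X^c$. Thus $T_{X^c,B}$ and $T_{P,B}$ have the same rank, and hence the same kernel. Dually, there is a set $X'$ with $|X'|<h$ such that $T_{C,X'^c}$ and $T_{C,Q}$ have the same left kernel.

Starting from $T_{P,B}Y_{B,C}T_{C,Q}=0$, we may therefore replace $P$ by $X^c$ and then $Q$ by $X'^c$:
\begin{equation}\label{cover}
Z_{uv}=0\qquad\text{for all } u\notin X,\ v\notin X'.
\end{equation}
Shrink $X$ and $X'$ until they are minimal with this property. Every $x\in X$ then has $Z_{xv}\ne0$ for some $v\notin X'$, and dually. Since $Z_{ij}=1$, we have $i\in X$ or $j\in X'$.

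\emph{Step 3: the weight of $Y$.} Join two nodes of $X\cup X'\cup\{i,j\}$ if their distance is at most two. Let $X_0$ and $X'_0$ be the parts of $X$ and $X'$ in the component of $i$ and $j$. These nodes and their neighbours lie in the region of item~4. At least one of the inequalities
\[
|X'_0\cup\{j\}|\le|X_0|,\qquad |X_0\cup\{i\}|\le|X'_0|
\]
holds. This is clear if $|X_0|\ne|X'_0|$, and otherwise follows from $i\in X$ or $j\in X'$. By duality assume the first. Put $J=X'_0\cup\{j\}$ and $p=|X_0|\ge|J|$.

For $x\in X_0$, call $a\in N^+[x]$ \emph{private} if it lies in $N^+[x']$ for no other $x'\in X$, and \emph{shared} otherwise. Any such $x'$ belongs to $X_0$. For a private $a$, (\ref{cover}) and $YT=MZ$ give
\begin{equation}\label{priv}
(Y_{a:}T)_v=M_{ax}Z_{xv}\qquad\text{for } v\notin X'.
\end{equation}
So $Y_{a:}\ne0$. Also $N_x^+\cap X'\subseteq J$, so that $Y_{a:}T$ vanishes on $N_x^+\setminus J$. By Lemma~\ref{weight},
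\begin{equation}\label{row}
|Y_{a:}|\ge d+1-t_x,\qquad t_x=|N_x^+\cap J|.
\end{equation}
If $p=1$, all nodes of $N^+[x]$ are private and $t_x\le1$. Hence $|Y|\ge(d+1)d$.

Let $p\ge2$. Write $s_x$ for the number of shared nodes in $N^+[x]$, and put $\sigma_x=(s_x-1)_+$ and $\tau_x=(t_x-1)_+$. On two copies of the region of item~4, join $u$ on the left to the nodes of $N^+[u]$ on the right. This bipartite graph is a forest, since contracting the edge between the two copies of each node gives back the region. For a nonempty set $R$ on the right, counting the edges between $X_0$ and $R$ therefore gives
\[
\sum_{x\in X_0}\big(|N^+[x]\cap R|-1\big)_+\le|R|-1.
\]
Taking $R=J$ gives $\sum\tau_x\le p-1$. If $R$ is the set of shared nodes, each of them has at least two neighbours in $X_0$. Then $2|R|\le p+|R|-1$, and $\sum\sigma_x\le p-2$; this also holds when no node is shared.

Node $x$ has at least $d-\sigma_x$ private nodes, each giving a row of weight at least $d-\tau_x$. As $(d-\sigma)_+(d-\tau)_+\ge d(d-\sigma-\tau)$ for $\sigma,\tau\ge0$,
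\[
|Y|\ge d\,\big(pd-(p-2)-(p-1)\big)\ge d(2d-1).
\]
This is at least $d(d+1)$, and strictly more if $d\ge3$. The lower bound is proved.

\emph{Step 4: the case of equality.} Let $d\ge3$ and $|Y|=|S|=d(d+1)$. Then $p=1$, say $X_0=\{x\}$, and $J=\{j\}$. By (\ref{row}), $d_x^+=d$, $j\in N_x^+$, $B=N^+[x]$, and every nonzero row of $Y$ has weight $d$.

Each column $(YT)_{:v}$ with $v\ne j$ is a multiple of $ME_x$. For $v\notin X'$ this is (\ref{priv}). For $v\in X'\setminus\{j\}$ we have $x\notin N_v^-$. The vector $\beta=(YT)_{:v}-(YT)_{xv}ME_x$ then has weight at most $d$, and $T\beta$ vanishes on $N_v^-$, so $\beta=0$. Consequently there are $\lambda_a\in K$, with $\lambda_x=0$, such that
\begin{equation}\label{rows}
Y_{a:}=M_{ax}\,(Y_{x:}+\lambda_aM_{j:}),\qquad a\in N^+[x].
\end{equation}
We show that all $\lambda_a$ vanish.

Let $\Lambda=N_x^+\setminus\{j\}$. Let $\tilde K$ be the field generated by the modules other than $G_{lx}$, $l\in\Lambda$, and let $\tilde T$ be $T$ with the modules $G_{lx}$, $l\in\Lambda$, set to zero. If a row vector $\zeta$ vanishes on $\Lambda$, then setting these modules to zero in $M$ does not change $\zeta M$. Hence $\gamma T$ vanishes on $\Lambda$ if and only if $\gamma\tilde T$ does. The vectors $\gamma$ with this property and with support in a given set of $d$ nodes form a line, by Lemma~\ref{weight}, and this line is defined over $\tilde K$.

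Every row of $Y$ is thus a multiple of a vector over $\tilde K$. Write $Y_{x:}=c\gamma$ with $\gamma$ over $\tilde K$. The row $M_{j:}$ is also over $\tilde K$, and it is not proportional to $\gamma$ since its weight exceeds $d$. So (\ref{rows}) implies $\lambda_a/c\in\tilde K$.

Since $d\ge3$, there is a node $k\in N_j^-\setminus\{i,x\}$. By (\ref{rows}) and $TM=I$, the equation $Z_{kj}=0$ reads
\[
\sum_{a\in N_x^+}T_{ka}G_{ax}\,(\lambda_a/c)=0.
\]
Expand it in powers of the $G_{lx}$, $l\in\Lambda$. Each $\tilde T_{ka}$ is nonzero, because some path from $a$ to $k$ avoids $x$. The constant term gives $\lambda_j=0$, and the linear terms then give $\lambda_l=0$ for $l\in\Lambda$.

Hence $Y=ME_xY_{x:}$ and $Z=E_xY_{x:}T$. As $Z_{ij}=1$ we have $x=i$, and $S$ is a block.
\end{proof}

The hypotheses of Theorem~\ref{main} are typical of \emph{$d$-regular} networks, in which all in-degrees and out-degrees equal $d$.

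\begin{theorem}\label{random}
Fix $d\ge2$. Choose a $d$-regular network on $L$ nodes and one of its edges $i\to j$ uniformly at random. With probability tending to one as $L\to\infty$, $\mu_{ji}=d(d+1)$ and, if $d\ge3$, the smallest sets that determine $G_{ji}$ are exactly the blocks.
\end{theorem}
\begin{proof}
We verify Assumption~\ref{sparse} by a standard first moment argument, with $m=d(d+1)$, $h=2m+1$ and any fixed $\kappa\ge m$. Generate the graph by a random matching of $dL$ outgoing to $dL$ incoming half-edges. The result is simple with probability bounded away from zero, and it is then uniform \citep{CO}. Exploring the region of item~4 reveals a bounded number of edges, each of which closes a cycle with probability $O(1/L)$. This gives item~4.

Call \emph{cut of order $k$} a partition $(A,W,A')$ of the nodes with $|W|=k$, with $A$ and $A'$ nonempty, and with no edge from $A$ to $A'$. The expected number of such cuts with $|A|=a$ is at most
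\[
\binom La L^k\binom{d(a+k)}{da}\Big/\binom{dL}{da}
\le L^k\big(d(a+k)\big)^{dk}\binom La^{-(d-1)}.
\]
This is $O(1/L)$ for each fixed $a>k/(d-1)$, and it is $O(1/L^2)$ uniformly for $(d+1)k+2\le a\le L/2$. By duality the same holds for $A'$. With probability tending to one, every cut of order $k\le\kappa$ therefore satisfies
\begin{equation}\label{cut}
\min(|A|,|A'|)\le k/(d-1).
\end{equation}

For $k<d$, the smaller side would be one node with fewer than $d$ out-neighbours or in-neighbours. This gives item~1. If item~2 failed, Menger's theorem would give a cut of order at most $m$ with both sides larger than $m$. For item~3, order the remaining components so that no edge goes from an earlier to a later one, and take the first at which the cumulated size exceeds $\kappa$. At most $\kappa$ nodes precede it, and by (\ref{cut}) at most $\kappa$ follow it. It has at least $L-3\kappa$ nodes.
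\end{proof}

Finally, consider the user of \citet{GBS}, who knows nothing beyond $N_i^+$ and $N_j^-$ and must allow every other edge. Here no condition on cycles is needed.

\begin{theorem}\label{local}
Let the network contain all edges compatible with given sets $N_i^+$ and $N_j^-$. If $d=\min(d_i^+,d_j^-)\ge2$ and $L>(d+1)^2$, then $\mu_{ji}=d(d+1)$. If $d\ge3$, the smallest sets are exactly the blocks.
\end{theorem}
\begin{proof}
After fewer than $d$ deletions, the nodes other than $i$ and $j$ form a complete graph with edges to $i$ and from $j$. Node $i$ keeps an out-neighbour and node $j$ an in-neighbour. So the network is $d$-connected.

By duality let $d_i^+=d$. If $|S|\le d(d+1)$ and $Y$ is as in Lemma~\ref{cert}, some node $a\notin N^+[i]$ has $Y_{a:}=0$. For $u\notin\{i,j\}$, (\ref{Z}) shows that column $u$ of $Z$ is supported in $\{i,u\}$. Hence $0=(YT)_{au}=(MZ)_{au}=M_{au}Z_{uu}$, and $Z_{uu}=0$. So (\ref{cover}) holds with $X=\{i\}$ and $X'=\{j\}$. After shrinking these sets, Steps~3 and~4 apply with $p=1$, a case in which they use only $d$-connectivity.
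\end{proof}

\section{The case study revisited}\label{return}

By Theorems~\ref{trace} and~\ref{lin}, the network of section~\ref{case} has $\mu_{ji}=2d$. When $R$ is large it satisfies items~1 to~3 of Assumption~\ref{sparse}, with $h=d(d+1)+2d+1$. So item~4 cannot be dropped from Theorem~\ref{main}. Formula (\ref{tr}) uses $2d$ excitations and $2d$ measurements. Theorem~\ref{nodes} shows that some such price is unavoidable: in a $d$-connected network, using fewer than $d(d+1)$ transfer functions takes more than $2d+1$ excitations and measurements.

When the connectivity is lower than the degrees at the module, other savings appear. In the 20-node example of \citet{GBS}, $G_{34}$ is computed from twelve transfer functions. There $N_4^+=\{3,5,6\}$, but $N_3^+=\{4\}$ and $N_6^-=\{4,5\}$. Nine entries are enough:
\[
T_{43},\ T_{44},\ T_{45},\ T_{46},\ T_{54},\ T_{55},\ T_{56},\ T_{64},\ T_{65}.
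\]
Indeed, column~3 of $TM=I$ gives $T_{53}=T_{54}T_{43}/T_{44}$. The equations $T_{6b}=G_{64}T_{4b}+G_{65}T_{5b}$, $b=4,5$, give $G_{64}$. Rows~4 and~5 of $TME_4=E_4$ are then two equations for $G_{34}$ and $G_{54}$, with determinant $G_{43}(T_{44}T_{55}-T_{45}T_{54})\ne0$.

\section{Conclusions}

Under Assumption~\ref{model}, a module of a $d$-connected network with $\min(d_i^+,d_j^-)=d\geq2$ needs exactly $2d+1$ excitations and measurements, and the number of transfer functions that it needs satisfies
\[
2d\le\mu_{ji}\le d(d+1).
\]
Both ends are attained. The upper end is the value for almost every module of almost every $d$-regular network, where complete knowledge of the topology thus saves nothing over the local method.

The constant $\kappa$ comes from the directed grid theorem and is very large, so Theorem~\ref{main} gives no practical threshold on the size of the network. We have not classified the smallest sets for $d=2$. Known modules, known model orders and noise spectra are additional information, to which our bounds do not apply.

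\begin{thebibliography}{99}
\bibitem[Bazanella et~al.(2019)]{BGH} A.S. Bazanella, M. Gevers and J.M. Hendrickx. Network identification with partial excitation and measurement. \emph{58th IEEE Conference on Decision and Control}, 5500--5506, 2019.
\bibitem[Bristol(1966)]{Bri} E.H. Bristol. On a new measure of interaction for multivariable process control. \emph{IEEE Trans. Automatic Control}, 11, 133--134, 1966.
\bibitem[Chen and Olvera-Cravioto(2013)]{CO} N. Chen and M. Olvera-Cravioto. Directed random graphs with given degree distributions. \emph{Stochastic Systems}, 3, 147--186, 2013.
\bibitem[Cheng et~al.(2021)]{CSLV} X. Cheng, S. Shi, I. Lestas and P.M.J. Van den Hof. A necessary condition for network identifiability with partial excitation and measurement. arXiv:2105.03187, 2021.
\bibitem[Gevers et~al.(2018)]{GBS} M. Gevers, A.S. Bazanella and G. Vianna da Silva. A practical method for the consistent identification of a module in a dynamical network. \emph{IFAC-PapersOnLine}, 51(15), 862--867, 2018. arXiv:1811.01943.
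\bibitem[Hansson(2026)]{Han} A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228, 2026.
\bibitem[Hendrickx et~al.(2019)]{HGB} J.M. Hendrickx, M. Gevers and A.S. Bazanella. Identifiability of dynamical networks with partial node measurements. \emph{IEEE Trans. Automatic Control}, 64, 2240--2253, 2019. arXiv:1803.05885.
\bibitem[Kawarabayashi and Kreutzer(2015)]{KK} K. Kawarabayashi and S. Kreutzer. The directed grid theorem. \emph{47th ACM Symposium on Theory of Computing}, 2015. Full version: arXiv:1411.5681.
\bibitem[Legat and Hendrickx(2020)]{LH} A. Legat and J.M. Hendrickx. Local network identifiability with partial excitation and measurement. arXiv:2010.04538, 2020.
\bibitem[Mignon and Ressayre(2004)]{MR} T. Mignon and N. Ressayre. A quadratic bound for the determinant and permanent problem. \emph{Int. Math. Res. Notices}, 2004(79), 4241--4253, 2004.
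\bibitem[Shi et~al.(2020)]{SCV} S. Shi, X. Cheng and P.M.J. Van den Hof. Single module identifiability in linear dynamic networks with partial excitation and measurement. arXiv:2012.11414, 2020.
\bibitem[Sipser and Spielman(1996)]{SS} M. Sipser and D.A. Spielman. Expander codes. \emph{IEEE Trans. Information Theory}, 42, 1710--1722, 1996.
\bibitem[van der Woude(1991)]{vdW} J.W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. \emph{Math. Control Signals Systems}, 4, 33--40, 1991.
\end{thebibliography}

\appendix
\section{Independent transfer functions in large networks}

\begin{lemma}\label{grid}
For every $n$ there is a $\kappa$ with the following property. Every network that satisfies item~3 of Assumption~\ref{sparse} has edges $u_s\to v_s$ and $u'_t\to v'_t$, $1\le s,t\le n$, for which the $2n^2$ entries $T_{u'_tv_s}$, $T_{u_sv'_t}$ are algebraically independent.
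\end{lemma}

We use the directed grid theorem. The \emph{cylindrical grid} of order $k$ has nodes $(r,c)$, with $1\le r\le k$ and $c$ taken modulo $2k$. It has ring edges $(r,c)\to(r,c+1)$, and radial edges $(r,c)\to(r+1,c)$ for odd $c$ and $(r+1,c)\to(r,c)$ for even $c$. A \emph{butterfly minor} is obtained from a subgraph by repeatedly contracting an edge that is the only one leaving its tail or the only one entering its head.

Theorem~3.7 of \citet{KK} gives the following. For every $k$ there is a $\kappa$ such that, if a digraph has a family of pairwise intersecting strongly connected subgraphs and no set of at most $\kappa$ nodes meets them all, then it has the cylindrical grid of order $k$ as a butterfly minor.
\medskip

\begin{proof}
By item~3, the strongly connected subgraphs with more than $L/2$ nodes are such a family.

The conclusion of the lemma passes from a butterfly minor to the network. Indeed, each entry in question is the sum over the walks from the head of one chosen edge to the tail of another. Deleting an edge amounts to setting its module to $0$. Contracting an edge of the permitted kind amounts to setting its module to $1$, since it neither creates nor destroys a walk between two other edges. A polynomial relation in the network would thus specialize to the same relation in the minor.

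It remains to treat a grid of large order $k$. Keep its first $n$ rings. Choose the edges $(s,2k)\to(s,1)$ and $(t,k)\to(t,k+1)$, and give them the value $1$. They cut the grid into two acyclic halves, with $n\times n$ transfer matrices $U$ and $V$. The entries in question form the pair
\begin{equation}\label{pair}
\big(U(I-VU)^{-1},\ V(I-UV)^{-1}\big).
\end{equation}
In each half, the ring edges between two consecutive columns contribute an arbitrary diagonal factor. A column with one nonzero radial edge contributes a factor $I+\alpha E_{r+1}E_r^T$ or $I+\alpha E_rE_{r+1}^T$. By Gaussian elimination, every invertible matrix is a product of such factors, and their number is bounded in terms of $n$. For $k$ large, $U$ and $V$ can therefore be any invertible real matrices.

The map from $(U,V)$ to (\ref{pair}) has the identity as its derivative at the origin. The values of (\ref{pair}) thus contain an open set, on which no nonzero polynomial vanishes.
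\end{proof}

\end{document}
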